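# Scheduling in a random environment: bounds on the optimal delay and the cost of myopic tie-breaking

Claude

*Autonomous unpublished manuscript*

*Abstract*—We consider the flow-level scheduling model of Ayesta, Erausquin, Jonckheere and Verloop, with Poisson arrivals, geometric service requirements, and channels that are independent across users and slots. Their Best-Rate policies with myopic tie-breaking solve a fluid problem in which the probabilities of the channel states do not appear. We ask how many users must be kept waiting because of these probabilities. (1) Let $\Theta(\nu)$ be the largest multiple of the traffic that a Poisson population of mean size $\nu$ can carry, and let $\nu^*$ solve $\Theta(\nu)=1+1/\nu$. At every stable load outside light traffic, and for any number of classes, the minimum mean number of users lies between $\nu^*/(60\kappa)$ and $27\nu^*$. Here $\kappa$ is at most the ratio of the largest to the smallest nonzero departure probability. (2) If the mean file sizes may be increased at fixed offered bit rates, the worst case lies between $\nu^*/20$ and $27\nu^*$, with no dependence on $\kappa$. (3) On ON/OFF channels at load $\rho$, the worst-case approximation ratio of myopic tie-breaking is exactly $1/(1-\rho)$. With three channel states, every Best-Rate policy can lose a factor arbitrarily close to this. (4) When the ON states become rare, it is asymptotically optimal to break ties by the holding cost divided by the ON probability, whatever the file sizes.

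## I. Introduction

A channel-aware scheduler can serve a user in a good channel state only if such a user is present. Waiting users are therefore both the cost to be minimized and the source of the opportunistic gain.

Stability at the flow level is well understood [1], [4], [5]. Ayesta, Erausquin, Jonckheere and Verloop [1] prove that Best-Rate (BR) policies, which prefer users in their best channel state, are maximum stable. They also prove fluid optimality when ties are broken by the myopic $c\mu$ rule. This covers the Potential Improvement (PI) policy of [2]; see [6] for a Markovian version of PI. Two observations in [1] motivate the present work. The probabilities of the channel states are absent from the fluid control problem, and fluid optimality says nothing about the long-run average cost. We ask what these probabilities cost, and whether the policies that solve the fluid problem pay more than necessary.

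Available results on delay concern special situations. Under time-scale separation and a symmetry assumption on the fading, Borst [3] obtains a processor-sharing formula for one scheduler. Under time-scale separation, [7] finds an optimal size-based policy for a system without arrivals. Insensitive allocations on given capacity sets are studied in [11], [12]. Neely [8] proves order-optimality in the number of permanent ON/OFF links, and [9] proves heavy-traffic optimality in the generalized switch. The closest result in method is that of Shah, Walton and Zhong [10]. They emulate the store-and-forward allocation in a switched network, and their bound has one queueing term for each constraint of a fixed capacity polytope. In our model the capacity set changes with the population and can have exponentially many facets. We know of no earlier estimate of its optimal delay that is uniform in the load, the number of classes and the channel probabilities.

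Our first result is such an estimate, for Poisson arrivals and geometric service requirements. A static concave program gives the traffic multiple $\Theta(\nu)$ that $\nu$ users can carry. Outside light traffic, the root $\nu^*$ of $\Theta(\nu)=1+1/\nu$ determines the minimum mean number of users up to a factor of order $\kappa$, where $\kappa$ measures the spread of the service rates. This dependence on $\kappa$ is necessary. It disappears when we take the worst case over larger mean file sizes.

The upper bound comes from a policy with a product-form invariant law in the slotted model itself. It combines the store-and-forward allocation [10], [11] with the description of single-item allocation rules by priority orders [13], [14]. The main new step reduces channel-aware scheduling to a chain of linear constraints whose spare capacities grow geometrically. Their total queueing cost is then independent of the number of classes.

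Our second group of results concerns the policies of [1]. On ON/OFF channels, myopic tie-breaking is within a factor $1/(1-\rho)$ of optimal, and this is sharp at every load $\rho$. With three channel states no tie-breaking rule avoids this loss, even when $\kappa=1$. For rare ON states, ties should be broken by $c_k/q_k$, where $q_k$ is the ON probability.

Section II describes the model and Section III the policies. Section IV proves the upper bound and Section V the matching lower bounds. Section VI treats tie-breaking. Three proofs are deferred to the appendices.

## II. Model Description

Time is slotted and there are $K$ classes. The numbers $A_k(t)$ of class-$k$ arrivals are independent Poisson variables with means $\lambda_k>0$. This is a special case of the arrivals in [1].

In each slot a class-$k$ user is in channel state $n\in\{1,\dots,N_k\}$ with probability $q_{k,n}$, independently across users and slots. At most one user is served. A class-$k$ user served in state $n$ departs with probability $\mu_{k,n}$, where
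$$0\le\mu_{k,1}<\dots<\mu_{k,N_k}\le1,\qquad q_{k,N_k}\mu_{k,N_k}>0.$$
Let $R_k$ be the random variable equal to $\mu_{k,n}$ with probability $q_{k,n}$. The numbers of users satisfy
$$X(t+1)=X(t)-\Delta(t)+A(t),\qquad X(0)=0,$$
where $\Delta(t)\in\{0,e_1,\dots,e_K\}$ records the departure. A policy may use the past and the current channel states, and it may randomize or idle. We write $|x|$ for the $l_1$ norm.

Put
$$\rho_k=\frac{\lambda_k}{\mu_{k,N_k}},\qquad \rho=\sum_k\rho_k,\qquad \rho_0=\sum_k\frac{\lambda_k}{\mathbb E R_k}.$$
We always assume $\rho<1$, the maximum stability condition of [1]. In particular $|\lambda|<1$. The number $\rho_0$ is the load of a scheduler that ignores the channels. By *light traffic* we mean $\rho_0<1/2$.

*Performance criteria:* For holding costs $c_k>0$, let
$$C^f=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}c\cdot\mathbb E X^f(t),\qquad C^*=\inf_f C^f.$$
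For unit costs we write $L^f$ and $L^*$. Dividing these by $|\lambda|$ gives the mean delay.

**Remark 1 (Spread of the service rates).** *One of our lower bounds involves*
$$\kappa=\max\{1,|\lambda|/\mu_0\},\qquad \mu_0=\min_k\mathbb E[R_k\mid R_k>0].$$
*Since $|\lambda|<\max_k\mu_{k,N_k}$, the number $\kappa$ is at most the ratio of the largest to the smallest nonzero $\mu_{k,n}$. That ratio involves neither the channel probabilities nor the load. In the stable CDMA examples of [1, Section VII], $\kappa<4$.*

## III. Policies

We first recall the policies of [1].

**Definition 1.** *A policy is* Best-Rate (BR) *if it serves a user in its best state whenever there is one. It is* Best-Rate Priority (BRP) *if it chooses, among these users, one with the largest $c_k\mu_{k,N_k}$. This choice is the* myopic *tie-breaking rule.*

The Score-Based and Proportionally Best policies are BR, and PI is BRP [1].

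### A. The capacity of a population

For $w\in\mathbb R_+^K$ let $p_k(t)=\mathbb P(w_kR_k>t)$. For $m\in\mathbb N^K$ and $x\in\mathbb R_+^K$ define
$$M(m,w)=\int_0^\infty\Big(1-\prod_k(1-p_k(t))^{m_k}\Big)dt,\qquad H(x,w)=\int_0^\infty\Big(1-e^{-\sum_kx_kp_k(t)}\Big)dt.\tag{1}$$
Thus $M(m,w)$ is the expected largest weighted departure probability in the population $m$. Its average over independent Poisson numbers of users with means $x_k$ is $H(x,w)$. The function $H$ is continuous, nondecreasing, concave in $x$ and convex in $w$.

**Definition 2.** *The vector $x$* supports *$\theta\lambda$ if $H(x,w)\ge\theta\,\lambda\cdot w$ for all $w\ge0$. Let $\Theta(\nu)$ be the largest $\theta$ such that some $x$ with $|x|\le\nu$ supports $\theta\lambda$.*

By the minimax theorem,
$$\Theta(\nu)=\max_{|x|\le\nu}\ \min_{\lambda\cdot w=1}H(x,w)=\min_{\lambda\cdot w=1}\ \max_{|x|\le\nu}H(x,w).\tag{2}$$

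**Lemma III.1.** *The equation $\Theta(\nu)=1+1/\nu$ has a unique positive root $\nu^*$, and $\nu^*\ge\rho/(1-\rho)$. If $\rho_0\ge1/2$, then $\nu^*\ge1$.*

**Proof:** The function $\Theta$ is continuous and nondecreasing. We have $H(x,w)\le\max_kw_k\mu_{k,N_k}$, and the ratio of the two sides tends to $1$, uniformly in $w\ne0$, as all $x_k\to\infty$. The minimum of the right side over $\lambda\cdot w=1$ is $1/\rho$. Hence $\Theta(\nu)\uparrow1/\rho>1$, which proves the first assertion.

Taking $w_k=1/(\rho_0\mathbb ER_k)$ and using $H(x,w)\le\sum_kx_kw_k\mathbb ER_k$ gives $\Theta(\nu)\le\nu/\rho_0$. If $\rho_0\ge1/2$, then $1+1/\nu^*\le2\nu^*$, so $\nu^*\ge1$. □

The next lemma attaches a mark to every channel observation. The mark is a target probability of being served. The use of priority orders follows [13], [14].

**Lemma III.2.** *Suppose that $x$ supports $\theta\lambda$, with $\theta>0$. For each $k$ there is a random mark $Y_k\in[0,1]$, jointly distributed with the channel state, such that*
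$$x_k\mathbb E[Y_kR_k]=\theta\lambda_k,\qquad \sum_kx_k\mathbb E[Y_k;\,Y_k>t]\le1-t\quad(0\le t\le1).\tag{3}$$

**Proof:** Necessarily all $x_k>0$. Fix an order of the pairs $(k,n)$ and divide $[0,|x|)$, in that order, into intervals $I_{k,n}$ of lengths $x_kq_{k,n}$. In state $n$ let $Y_k=e^{-U}$, with $U$ uniform on $I_{k,n}$. The sum in (3) is
$$\int_0^{|x|}e^{-u}\mathbf 1_{(e^{-u}>t)}\,du\le1-t.$$
Moreover $s_k:=x_k\mathbb E[Y_kR_k]=\sum_n\mu_{k,n}\int_{I_{k,n}}e^{-u}du$.

Suppose that the order is by decreasing $w_k\mu_{k,n}$. The intervals with $w_k\mu_{k,n}>t$ then fill $[0,\sum_kx_kp_k(t))$, so $w\cdot s=H(x,w)\ge\theta\lambda\cdot w$. Such an order exists for every $w\ge0$. By separation, a convex combination of the finitely many vectors $s$ dominates $\theta\lambda$. Use the corresponding mixture of the laws of the marks. Finally replace $Y_k$ by $0$, independently and with a suitable probability, to obtain equality. Both operations preserve the inequality in (3). □

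### B. The pool policy

Fix $0<\delta\le1$, a vector $x$ supporting $(1+\delta)\lambda$, the corresponding marks, and $\beta\in[1/2,1)$. Define $r$ and the integer $J\ge1$ by
$$r=\frac{1+\delta/2}{1+\delta},\qquad \beta^{J+1}\le\frac{1-r}2<\beta^J.\tag{4}$$
The *level* of a mark $Y$ is the least $j\in\{1,\dots,J-1\}$ with $Y>\beta^j$, or $J$ if there is none. A mark of level $j$ is at most $\beta^{j-1}$.

With independent unit exponential variables $\xi_1,\dots,\xi_J$, put
$$u_{k,j}=\frac{\beta^2\,\mathbb E[Y_k;\ \text{level}\le j]}{1-\beta^{j+1}},\qquad \Phi(m)=\mathbb E\prod_k\Big(1+\sum_{j=1}^Ju_{k,j}\xi_j\Big)^{m_k}.$$
Let $\phi_k(m)=\Phi(m-e_k)/\Phi(m)$, with $\phi_k(m)=0$ if $m_k=0$. This is a store-and-forward allocation with individual rate limits, written in the integral form of [16]. It satisfies
$$\phi_k(m)\le1,\qquad \sum_km_k\phi_k(m)u_{k,j}\le1\quad(1\le j\le J).\tag{5}$$
The first inequality is clear. For the second, let $P(\xi)$ be the product defining $\Phi(m)$. Integration by parts gives $\sum_km_ku_{k,j}\Phi(m-e_k)=\mathbb E\,\partial_jP(\xi)\le\mathbb EP(\xi)$.

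**Lemma III.3.** *Let the users of a population $m$ draw their channel states and marks independently. There is a rule that selects at most one user and selects a given class-$k$ user, conditionally on its own state and mark $Y$, with probability $\beta^2\phi_k(m)Y$.*

**Proof:** We use a sequential selection of the kind used in [15]. Number the users and order the positions $(j,i)$ lexicographically, where $j$ is a level and $i$ a user. If user $i$ has class $k$ and a mark $Y$ of level $j$, it bids at position $(j,i)$ with probability $\beta^2\phi_k(m)Y/F_{j,i}$, using a private coin. Here $F_{j,i}$ is the unconditional probability that no other user bids at an earlier position. The first bid wins. Bids of different users are independent, so the winning probabilities are as required.

It remains to check, by induction over the positions, that the bidding probabilities are at most $1$. The probability of a bid before $(j,i)$ is the sum of the winning probabilities of the earlier positions. By (5), this sum is at most
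$$\sum_km_k\phi_k(m)\beta^2\,\mathbb E[Y_k;\ \text{level}\le j]\le1-\beta^{j+1}.$$
Hence $F_{j,i}\ge\beta^{j+1}\ge\beta^2\phi_k(m)Y$. □

**Definition 3 (Pool policy).** *The scheduler keeps a first-come first-served buffer and a pool. The pool may contain dummy users, whose channels and departures are simulated. In each slot:*

1. *The rule of Lemma III.3 is applied to the pool, and the selected user is served.*
2. *The new arrivals join the buffer in uniformly random order.*
3. *An independent number $G$ is drawn, geometric on $\{0,1,\dots\}$ with mean $\ell=(1+\delta/2)|\lambda|$. Exactly $G$ users enter the pool. They come from the buffer until it is empty, and the rest are dummies with independent classes of law $\lambda/|\lambda|$.*

*Initially the pool consists of dummies, with the law $\pi$ given in (6) below.*

## IV. Performance of the Pool Policy

**Theorem IV.1.** *Let $x$ support $(1+\delta)\lambda$, with $0<\delta\le1$, and let $1/2\le\beta<1$. Under the pool policy, for every $t$,*
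$$c\cdot\mathbb EX(t)\le\frac{c\cdot x}{\beta^2}+\frac{\max_kc_k}{\delta}\Big(11+\frac{6\beta}{(1-\beta)^2}\Big).$$
*In particular, $\beta=1/2$ gives $\mathbb E|X(t)|\le4|x|+23/\delta$.*

**Proof:** The classes of successive arrivals are independent with law $\lambda/|\lambda|$, and independent of the total numbers of arrivals per slot. The admission rule does not inspect them. The pool is therefore a Markov chain.

Let $S$ be the kernel of step 1. By Lemma III.3 and (3), it removes a class-$k$ user with probability $m_k\phi_k(m)h_k$, where $h_k=\beta^2(1+\delta)\lambda_k/x_k$. Let $U$ be the kernel of one admission. The kernel of step 3 is
$$\Gamma=\sum_{g\ge0}\frac{\ell^g}{(1+\ell)^{g+1}}U^g,\qquad\text{so that}\qquad \big((1+\ell)I-\ell U\big)\Gamma=I.$$

*The invariant law.* Put $a_k=rx_k/\beta^2$ and $r_j=\sum_ka_ku_{k,j}$. By (3) and (4),
$$r_j\le r\,\frac{1-\beta^j}{1-\beta^{j+1}}\quad(j<J),\qquad r_J\le\frac{2r}{1+r}.$$
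All $r_j$ are less than $1$. Hence
$$\pi(m)\propto\Phi(m)\prod_k\frac{a_k^{m_k}}{m_k!}\tag{6}$$
defines a probability law, whose generating function is proportional to
$$e^{\sum_ka_kz_k}\prod_{j=1}^J\Big(1-\sum_ka_ku_{k,j}z_k\Big)^{-1}.\tag{7}$$
Since $a_kh_k=(1+\delta/2)\lambda_k$, we have
$$\pi(m)\,m_k\phi_k(m)h_k=\pi(m-e_k)(1+\delta/2)\lambda_k .$$
These detailed balance equations imply
$$\pi(S-I)+\ell\,\pi(U-I)=0.\tag{8}$$
Thus $\pi S\Gamma=\pi((1+\ell)I-\ell U)\Gamma=\pi$, and the pool has law $\pi$ at the start of every slot.

*The size of the pool.* By (7), the mean number of class-$k$ users in the pool is $a_k+\sum_ja_ku_{k,j}/(1-r_j)$. Summed over $k$, the second terms give
$$\sum_{j=1}^J\frac{r_j}{1-r_j}\le\sum_{j<J}\frac{r}{(1-\beta)\beta^j}+\frac{2r}{1-r}\le\frac{2r}{1-r}\Big(\frac{\beta}{(1-\beta)^2}+1\Big)\le\frac6\delta\Big(\frac{\beta}{(1-\beta)^2}+1\Big).$$
Here we used $\beta^{-J}<2/(1-r)$ and $r/(1-r)=(2+\delta)/\delta$.

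*The buffer.* Its length satisfies $Q(t+1)=(Q(t)+|A(t)|-G(t))^+$, with $Q(0)=0$. Kingman's inequality [18] bounds the mean of such a recursion by the variance of an increment divided by twice the absolute value of its negative mean. Since $|\lambda|<1$,
$$\mathbb EQ(t)\le\frac{|\lambda|+\ell+\ell^2}{\delta|\lambda|}\le\frac5\delta.$$
Every real user is in the pool or in the buffer, so the theorem follows. □

**Remark 2 (General file sizes).** *Theorem IV.1 does not need geometric files. Let class-$k$ files consist of independent numbers $B_k\ge1$ of packets, with any law of finite mean. Let $R_k$ be the probability of delivering one packet, and let users arrive at rate $\lambda_k/\mathbb EB_k$. Use these arrival rates in step 3, and give the dummies files of the same laws.*

*Extend $\pi$ by giving each user an independent residual size, equal to $b$ with probability $\mathbb P(B_k\ge b)/\mathbb EB_k$. In any state, the probability flow out through service of a class-$k$ user of residual size $b$ is matched by two flows in. A fraction $\mathbb P(B_k>b)/\mathbb P(B_k\ge b)$ comes from service at residual size $b+1$, and the rest from admissions. The flow out through admissions equals the flow in through departures. Hence (8), and with it the bound, still holds.*

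## V. The Optimal Mean Delay

We now bound every policy from below. The first lemma replaces a policy by a stationary one-step description.

**Lemma V.1.** *If $L^f<\infty$, there is a random pair $(X,\Delta)$, with $X\in\mathbb N^K$ and $\Delta\in\{0,e_1,\dots,e_K\}$, such that:*

*(i) $c\cdot\mathbb EX\le C^f$ for every cost vector $c$;*

*(ii) $X-\Delta+A$ has the law of $X$, where $A$ is an independent arrival vector;*

*(iii) $\mathbb E[w\cdot\Delta\mid X]\le M(X,w)$ for all $w\ge0$.*

*Consequently,*
$$\mathbb E\Delta=\lambda,\qquad \mathbb EX_k\ge\lambda_k/\mathbb ER_k,\qquad L^f\ge\rho_0.\tag{9}$$

**Proof:** Let $\tau$ be uniform on $\{0,\dots,T-1\}$. The laws of $(X(\tau),\Delta(\tau))$ are tight, so along a subsequence they converge pointwise, and hence in total variation. Let $(X,\Delta)$ have the limit law. Fatou's lemma gives (i). The laws of $X(\tau)$ and $X(\tau+1)$ differ by at most $1/T$, which gives (ii). The inequality in (iii) holds in every slot and passes to the limit. For (9), take means in (ii) and put $w=e_k$ in (iii). □

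The next lemma shows that a policy with about $L$ users certifies spare capacity of order $1/L$. Exponential test functions are standard in heavy-traffic analysis [17]. Here we use one to reweight the stationary law.

**Lemma V.2.** *Let $\max\{L^f,1/2\}\le L<\infty$, let $v\in\mathbb R_+^K$ be nonzero, and let $s>0$. There is $x'\ge0$ with $|x'|\le3L+s$ and*
$$H(x',v)\ge(1-e^{-s/2})\Big(\lambda\cdot v+\frac{\sum_k\lambda_kv_k^2}{14L\max_kv_k}\Big).$$

**Proof:** By homogeneity assume $\max_kv_k=1$. Take $(X,\Delta)$ from Lemma V.1 and put
$$\alpha=\frac1{2L}\le1,\qquad W=v\cdot X,\qquad d=v\cdot\Delta,\qquad \Sigma=\sum_k\lambda_kv_k^2,\qquad Z=\mathbb Ee^{-\alpha W}.$$
Jensen's inequality gives $e^{-1/2}\le Z\le1$.

Let $\tilde{\mathbb P}$ have density $e^{-\alpha W}/Z$. By (ii), and because $e^{-y}\ge1-y+y^2/3$ on $[0,1]$,
$$1=\tilde{\mathbb E}e^{\alpha d}\cdot\exp\Big(\sum_k\lambda_k(e^{-\alpha v_k}-1)\Big)\ge\exp\big(\alpha\tilde{\mathbb E}d-\alpha\lambda\cdot v+\alpha^2\Sigma/3\big).$$
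Hence $\tilde{\mathbb E}d\le\lambda\cdot v-\Sigma/(6L)$.

Now let $\hat{\mathbb P}$ have density $(2-e^{-\alpha W})/(2-Z)$. This density is a function of $X$ and is at most $2$, so $\hat{\mathbb E}|X|\le2L$. By (iii), (9) and $Z/(2-Z)\ge3/7$,
$$\hat{\mathbb E}M(X,v)\ge\hat{\mathbb E}d=\frac{2\lambda\cdot v-Z\,\tilde{\mathbb E}d}{2-Z}\ge\lambda\cdot v+\frac{\Sigma}{14L}.\tag{10}$$

It remains to pass to a Poisson population. Let $p_k(t)=\mathbb P(v_kR_k>t)$ and $t_k=\inf\{t\ge0:p_k(t)\le1/2\}$. Let $l$ maximize $t_k$, and take $x'=\frac32\hat{\mathbb E}X+se_l$. We compare the integrands in (1).

For $t<t_l$, the integrand of $H(x',v)$ is at least $1-e^{-s/2}$, and that of $M(X,v)$ is at most $1$. For $t>t_l$, all $p_k(t)\le1/2$, so $1-p_k(t)\ge e^{-3p_k(t)/2}$. Jensen's inequality then gives
$$\hat{\mathbb E}\prod_k(1-p_k(t))^{X_k}\ge e^{-\sum_kx'_kp_k(t)}.$$
Thus $H(x',v)\ge(1-e^{-s/2})\hat{\mathbb E}M(X,v)$, and (10) completes the proof. □

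For $b\in(0,1]^K$, let $L^*(b)$ be the optimum when $\lambda_k$ and $R_k$ are replaced by $b_k\lambda_k$ and $b_kR_k$. In the wireless interpretation of [1, Remark 1], this multiplies the mean file size of class $k$ by $1/b_k$ and preserves its offered bit rate. It changes none of $\rho$, $\rho_0$ and $\Theta$.

The following theorem is our main result. Its proof is in Appendix A.

**Theorem V.3.** *Consider the model of Section II, with any number of classes and any $\rho<1$. If $\rho_0\ge1/2$, then*
$$\frac{\nu^*}{60\,\kappa}\le L^*\le27\,\nu^*\tag{11}$$
*and*
$$\frac{\nu^*}{20}\le\sup_{b\in(0,1]^K}L^*(b)\le27\,\nu^*.\tag{12}$$
*The upper bounds hold for pool policies. If $\rho_0<1/2$, then $\rho_0\le L^*\le2\rho_0$.*

**Remark 3 (The factor $\kappa$ is needed in (11)).** *Take two classes with constant channels, $R_1=1$ and $R_2=1/B$, and let $\rho_2=1/B$, with $B\ge2$. Then $\kappa\le B$. Give priority to class 1. In steady state, the increment of $W=X_1+BX_2$ has second moment at most $5$. Stationarity of $W^2$ and $X_1^2$ gives $\mathbb EW\le5/(2(1-\rho))$ and $\mathbb EX_1\le B$. Since $\nu^*\ge\rho/(1-\rho)$, we obtain $\limsup_{\rho\uparrow1}L^*/\nu^*\le5/(2B)$.*

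We call the channels *ON/OFF* if $R_k=\mu_k$ with probability $q_k\in(0,1]$ and $R_k=0$ otherwise. Write $\sigma_k=\rho_1+\dots+\rho_k$ and $\sigma_0=0$. In this case $\nu^*$ is explicit up to a constant.

**Corollary V.4.** *For ON/OFF channels with $q_1\le\dots\le q_K$, put*
$$D=\sum_{k=1}^K\frac1{q_k}\log\frac{1-\sigma_{k-1}}{1-\sigma_k}.$$
*Then $\max\{D,\ \rho/(1-\rho)\}\le\nu^*\le\max\{2D,\ 1/(1-\rho)\}$.*

**Proof:** Let $0<\theta<1/\rho$. If $x$ supports $\theta\lambda$, the choice $w_l=\mathbf 1_{(l\le k)}/\mu_l$ gives
$$\sum_{l\le k}q_lx_l\ge-\log(1-\theta\sigma_k),\qquad k=1,\dots,K.\tag{13}$$
Conversely, suppose that equality holds for every $k$. Serving the lowest-numbered ON class of a Poisson population with means $x$ then gives throughput $\theta\lambda$, so $x$ supports $\theta\lambda$. By summation by parts, $\Theta(\nu)\ge\theta$ if and only if
$$\nu\ge D(\theta):=-\sum_k\big(q_k^{-1}-q_{k+1}^{-1}\big)\log(1-\theta\sigma_k),\qquad q_{K+1}^{-1}:=0.$$
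We have $D(1)=D$. Also $D(2-\rho)\le2D$, because $1-(2-\rho)\sigma_k\ge(1-\sigma_k)^2$. Together with Lemma III.1, this gives both bounds. □

When all usable states are rare, the static program gives the exact first-order cost.

**Corollary V.5.** *Fix a system and holding costs $c$. Let $C^*_\varepsilon$ be the optimum when each channel observation is independently replaced by $0$ with probability $1-\varepsilon$. Then*
$$\lim_{\varepsilon\downarrow0}\varepsilon C_\varepsilon^*=\min\{c\cdot x:\ x\text{ supports }\lambda\text{ in the original system}\}.$$

**Proof:** In the modified system $p_k$ becomes $\varepsilon p_k$, so $H(x,w)$ becomes $H(\varepsilon x,w)$. Put $\varepsilon'=-\log(1-\varepsilon)$, so that $1-\varepsilon p_k\ge e^{-\varepsilon'p_k}$. For any policy of finite cost, Lemma V.1 and Jensen's inequality show that $\varepsilon'\mathbb EX$ supports $\lambda$ in the original system. This gives the lower bound.

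By concavity and $\rho<1$, a minimizer can be approximated by vectors $x$ that support $(1+\delta)\lambda$ for some $\delta\in(0,1]$. Apply Theorem IV.1 to $x/\varepsilon$. Let $\varepsilon\downarrow0$, then $\beta\uparrow1$, and then let $x$ tend to the minimizer. □

## VI. Impact of the Tie-Breaking Rule

We return to the policies of [1]. On ON/OFF channels they do have a guarantee for the long-run average cost.

**Theorem VI.1.** *For ON/OFF channels and arbitrary holding costs, every BRP policy $f$ satisfies*
$$C^f\le\frac1{1-\rho}\sum_k\frac{c_k\rho_k}{q_k}\le\frac{C^*}{1-\rho}.$$

**Proof:** Put $C_0=\sum_kc_k\rho_k/q_k$. The second inequality follows from (9). For the first, let $P_{kl}=\min\{c_k\mu_k,c_l\mu_l\}/(\mu_k\mu_l)$, the usual pairwise delay cost of single-server scheduling. Give each user the parameters of its class and define
$$V=\sum_i\frac{c_i}{q_i\mu_i}+\sum_{\{i,j\}}P_{ij},$$
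where the sums are over the users present and their unordered pairs.

We have $\sum_lP_{kl}\lambda_l\le\rho c_k$. Hence the arrivals of slot $t$ increase $V$, on average, by
$$C_0+\sum_{k,l}\big(\mathbb E[X_k(t)-\Delta_k(t)]+\tfrac12\lambda_k\big)P_{kl}\lambda_l\le C_0+\rho\,c\cdot\mathbb EX(t+1).$$

Now fix the population at the start of a slot, and let $s_i$ be the probability that user $i$ is served while ON. Let $\mathcal H_j$ be the set of users $i\ne j$ with $c_i\mu_i\ge c_j\mu_j$. For $i\in\mathcal H_j$ we have $\mu_iP_{ij}=c_j$. Service therefore decreases $V$, on average, by at least
$$\sum_jc_j\Big(\frac{s_j}{q_j}+\sum_{i\in\mathcal H_j}s_i\Big).$$
Each bracket is at least $1$. Indeed, if nobody in $\mathcal H_j$ is ON, then $j$ is served while ON with conditional probability $q_j$. Otherwise an ON user of $\mathcal H_j\cup\{j\}$ is served.

The arrivals of slot $t$ and the service of slot $t+1$ thus change $\mathbb EV$ by at most $C_0-(1-\rho)\,c\cdot\mathbb EX(t+1)$. Sum over $t$ and use $V\ge0$. □

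The next theorem evaluates every priority tie-breaking rule when the ON states are rare. Its proof is in Appendix B.

**Theorem VI.2.** *Fix $K$, $\lambda$, $\mu$ and $\bar q\in(0,1]^K$, and consider ON/OFF channels with $q_k=\varepsilon\bar q_k$. Under the BR policy that breaks ties in the order $1,\dots,K$, the stationary means satisfy*
$$\lim_{\varepsilon\downarrow0}\varepsilon\,\mathbb EX_k=z_k:=\frac1{\bar q_k}\log\frac{1-\sigma_{k-1}}{1-\sigma_k}.$$
*If $c_1/q_1\ge\dots\ge c_K/q_K$, then $C^f/C^*\to1$ for this policy.*

The reason for the index $c_k/q_k$ is that a waiting user supplies a chance $q_k$ of using the slot, at cost $c_k$. The users who supply this chance most cheaply should be kept longest. The myopic rule ignores this, and the next theorem shows how much it can lose. Its proof is in Appendix C.

**Theorem VI.3.** *Let $0<\rho<1$ and $\gamma<1/(1-\rho)$. There are two-class systems with load $\rho$, unit costs and $\kappa=1$ of each of the following kinds:*

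*(a) the channels are ON/OFF, and every BRP policy has $L^f\ge\gamma L^*$;*

*(b) the channels have at most three states, and every BR policy has $L^f\ge\gamma L^*$.*

Thus the factor in Theorem VI.1 is sharp. In part (b) the loss is unbounded as $\rho\uparrow1$, for every tie-breaking rule. By Theorem V.3, the pool policy has a bounded ratio on all systems with $\kappa=1$ outside light traffic.

## VII. Conclusion

For Poisson arrivals and a bounded spread of service rates, one scalar equation determines the optimal mean delay outside light traffic up to a constant, whatever the number of classes and the channel probabilities. Maximum stability and fluid optimality do not give such a guarantee. The pool policy needs the traffic and channel statistics, and we have not optimized its constants. It remains open to determine the optimal delay up to a universal constant in each individual system when $\kappa$ is unbounded. Remark 3 shows that such a result must also account for the gain from size-based priority.

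## Appendix A: Proof of Theorem V.3

*Light traffic.* The lower bound is in (9). A scheduler that ignores the channel states sees constant departure probabilities $\mathbb ER_k$. Theorem VI.1, applied to that system with $q_k=1$, gives $L^*\le\rho_0/(1-\rho_0)\le2\rho_0$.

From now on $\rho_0\ge1/2$, so every policy has $L^f\ge1/2$.

*Upper bounds.* By Lemma III.1, $\delta=1/\nu^*$ is at most $1$. Some $x$ with $|x|\le\nu^*$ supports $(1+\delta)\lambda$. Theorem IV.1 gives $L^*\le4\nu^*+23\nu^*$. The same holds for every $b$, since $\nu^*$ does not depend on $b$.

*Lower bound in (12).* Suppose that $\sup_bL^*(b)<L<\nu^*/20$. Then $\Theta(20L)<1+1/(20L)$. By (2), continuity and homogeneity, there is $b\in(0,1]^K$ with
$$\max_{|x|\le20L}H(x,b)<\Big(1+\frac1{20L}\Big)\lambda\cdot b.$$
The system modified by $b$ has a policy with $L^f\le L$. Apply Lemma V.2 in that system, with $v=(1,\dots,1)$ and $s=17L$. In terms of the original system, we obtain $x'$ with $|x'|\le20L$ and
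$$H(x',b)\ge(1-e^{-17L/2})\Big(1+\frac1{14L}\Big)\lambda\cdot b\ge\Big(1+\frac1{20L}\Big)\lambda\cdot b.$$
The last step uses $e^{-17L/2}(L+1/14)\le3/140$ for $L\ge1/2$. This is a contradiction.

*Lower bound in (11).* Let $L=L^f<\infty$ and $\nu=60\kappa L$, and let $x=\mathbb EX$ with $X$ from Lemma V.1. Fix $w\ge0$ with $\lambda\cdot w=1$. By (2), it suffices to find $x''$ with $|x''|\le\nu$ and $H(x'',w)\ge1+1/\nu$.

Let
$$\mathcal B=\{k:w_k\mu_0>4\},\qquad \eta=\sum_{k\in\mathcal B}\lambda_kw_k,\qquad g=\frac1{56\kappa L}\le\frac1{28}.$$
Let $v$ equal $w$ outside $\mathcal B$ and $0$ on $\mathcal B$. Then $\max_kv_k\le4/\mu_0$, and the Cauchy–Schwarz inequality gives $\sum_k\lambda_kv_k^2\ge(1-\eta)^2/|\lambda|$. Lemma V.2 with $s=51\kappa L$ yields $x'$ with $|x'|\le3L+s$ and
$$H(x',w)\ge H(x',v)\ge(1-e^{-s/2})\big(1-\eta+g(1-\eta)^2\big).\tag{14}$$
If $v=0$, this holds with $x'=0$.

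Take $x''=x'+6x$, so that $|x''|\le\nu$. If $H(x'',w)\ge6/5$ we are done, because $\nu\ge30$. Otherwise, let $p_k(t)=\mathbb P(w_kR_k>t)$. The integrand of $H(x'',w)$ is nonincreasing in $t$, so $e^{-\sum_kx''_kp_k(t)}\ge2/5$ for $t\ge2$. Therefore
$$H(x'',w)-H(x',w)\ge\frac25\int_2^\infty6\sum_kx_kp_k(t)\,dt=\frac{12}5\sum_kx_k\mathbb E(w_kR_k-2)^+.$$
For $k\in\mathcal B$,
$$\mathbb E(w_kR_k-2)^+\ge w_k\mathbb ER_k-2\,\mathbb P(R_k>0)\ge\tfrac12w_k\mathbb ER_k.$$
By (9), it follows that $H(x'',w)-H(x',w)\ge6\eta/5$. Add (14), and use $(1-\eta)^2\ge1-2\eta$ and $2g\le1/5$, to get
$$H(x'',w)\ge(1-e^{-s/2})(1+g)\ge1+\frac1{60\kappa L}.$$
The last step uses $e^{-51y/2}(y+1/56)\le1/840$ for $y=\kappa L\ge1/2$. Hence $\nu^*\le60\kappa L^f$ for every policy. □

## Appendix B: Proof of Theorem VI.2

Let $W=\sum_kX_k/\mu_k$. The first three absolute moments of its one-step increment are bounded, uniformly in the state and in $\varepsilon$. Its drift is
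$$\rho-1+\prod_k(1-q_k)^{X_k}\le\rho-1+e^{-\varepsilon\bar q\cdot X}.$$
This is at most $-(1-\rho)/2$ once $\varepsilon W$ exceeds a constant. Consequently, for a constant $B$ independent of $\varepsilon$,
$$\mathbb E[W(t+1)^3-W(t)^3\mid X(t)]\le-(1-\rho)W(t)^2+B/\varepsilon^2.$$
The irreducible chain is therefore positive recurrent. Summing over $t$ bounds the time averages of $\mathbb E(\varepsilon W)^2$, and hence its stationary value, by $B/(1-\rho)$. Thus $C^f$ equals the stationary cost, and the stationary vectors $\varepsilon X$ are uniformly integrable.

The class-$k$ departure probability is
$$s_k(X)=\mu_k\big(1-(1-q_k)^{X_k}\big)\prod_{l<k}(1-q_l)^{X_l}.$$
Stationarity of $X_k$ and $X_k^2$ gives $\mathbb Es_k(X)=\lambda_k$ and $2\,\mathbb E[X_k(s_k(X)-\lambda_k)]=2\lambda_k-\lambda_k^2$. Every weak limit point $Z$ of $\varepsilon X$ therefore satisfies
$$\mathbb E\Big[(Z_k-z_k)\Big(\mu_k(1-e^{-\bar q_kZ_k})\,e^{-\sum_{l<k}\bar q_lZ_l}-\lambda_k\Big)\Big]=0.$$
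Suppose that $Z_l=z_l$ almost surely for $l<k$. The second factor is then strictly increasing in $Z_k$ and vanishes at $z_k$, so $Z_k=z_k$ almost surely. Induction and uniform integrability give $\varepsilon\mathbb EX\to z$.

Now let $c_k/\bar q_k$ be nonincreasing in $k$. We conclude as in the achievable-region method [19]. Inequality (13) holds for any numbering of the classes. Hence every $x$ that supports $\lambda$ in the system with ON probabilities $\bar q$ satisfies
$$\sum_{l\le k}\bar q_lx_l\ge-\log(1-\sigma_k)=\sum_{l\le k}\bar q_lz_l,\qquad k=1,\dots,K.$$
Summation by parts gives $c\cdot x\ge c\cdot z$. By Corollary V.5, $\lim\varepsilon C^*\ge c\cdot z=\lim\varepsilon C^f$. □

## Appendix C: Proof of Theorem VI.3

Fix a small $\zeta>0$ with $\zeta<\min\{\rho,1-\rho\}$. Class 1 has $R_1=1$ with probability $\varepsilon$ and $R_1=0$ otherwise, and $\lambda_1=\rho-\zeta$. Class 2 has $R_2=1-\zeta$ with probability $\zeta^2\varepsilon$. For part (b) only, it also has $R_2=1$ with probability $\varepsilon^2$. Otherwise $R_2=0$. Let $\lambda_2=\zeta\mu_{2,N_2}$. In both cases the load is $\rho$, and $\kappa=1$ because $|\lambda|\le\rho<1-\zeta$.

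*The optimum.* In case (b), treat the additional state as OFF. In both cases we obtain an ON/OFF system in which class 2 has load $\rho_2'=\lambda_2/(1-\zeta)=\zeta+O(\zeta^2)$. For small $\zeta$ its total load is below $1$. Giving priority to class 2 and applying Theorem VI.2, we find
$$\limsup_{\varepsilon\downarrow0}\varepsilon L^*\le\frac1{\zeta^2}\log\frac1{1-\rho_2'}+\log\frac{1-\rho_2'}{1-\rho_2'-\lambda_1}=\frac1\zeta+O(1)\qquad(\zeta\downarrow0).\tag{15}$$

*Best-Rate policies.* Let $f$ be BRP in case (a), or BR in case (b), with $L^f<\infty$. A class-2 user with departure probability $1-\zeta$ is served only if no class-1 user is ON. In every slot, and hence for the limit pair of Lemma V.1,
$$\mathbb E[\Delta_2\mid X]\le\varepsilon^2X_2+(1-\varepsilon)^{X_1}\min\{1,\zeta^2\varepsilon X_2\}.\tag{16}$$

For $y\ge0$ let $\psi(y)=\big((1-\varepsilon)^y-(1-\lambda_1)\big)^+$. This function has compact support and Lipschitz constant $O(\varepsilon)$. Let $\Psi$ be a primitive of $\psi$. By Lemma V.1(iii),
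$$\mathbb E[A_1-\Delta_1\mid X]\ge(1-\varepsilon)^{X_1}-(1-\lambda_1).$$
Lemma V.1(ii) and Taylor's formula therefore give
$$0=\mathbb E[\Psi(X_1-\Delta_1+A_1)-\Psi(X_1)]\ge\mathbb E[\psi(X_1)^2]-O(\varepsilon).$$
Thus $\mathbb E\psi(X_1)=O(\sqrt\varepsilon)$, uniformly in $f$. Taking expectations in (16), with $(1-\varepsilon)^{X_1}\le1-\lambda_1+\psi(X_1)$, we obtain
$$\lambda_2\le\big(\varepsilon+\zeta^2(1-\lambda_1)\big)\,\varepsilon\,\mathbb EX_2+O(\sqrt\varepsilon).$$
Hence, with the infimum taken over the policies under consideration,
$$\liminf_{\varepsilon\downarrow0}\ \inf_f\varepsilon L^f\ge\frac{1-\zeta}{\zeta(1-\rho+\zeta)}.$$
The ratio of this bound to (15) tends to $1/(1-\rho)$ as $\zeta\downarrow0$. Choosing first $\zeta$ and then $\varepsilon$ small enough proves both parts. □
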